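# On the Global Reduction of the Largest Eigenvalue Function

Claude

*Autonomous unpublished manuscript*

Near a point where the largest eigenvalue of a smooth family of symmetric matrices has multiplicity $r$, it is the largest eigenvalue of a smooth family of $r\times r$ matrices. We ask what size is needed when one family has to serve on the whole parameter space. For $n$ parameters and multiplicity at most $r$, where $2\le r\le n$, we show that the worst case, over original matrices of all sizes, is of order $\sqrt{rn}$. For almost every affine family a size of order $n^{3/4}$ suffices, and this exponent cannot be lowered. The reduced families are infinitely differentiable, though in general not analytic. The lower bounds hold for all continuously differentiable reductions.

*Keywords:* Largest eigenvalue, multiple eigenvalues, reduction mapping, matrix function, characteristic classes.

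*2020 Mathematics Subject Classification:* 15A18, 15A54, 55R40, 90C30.

## 1. Introduction

Let $\mathbb S^{p\times p}$ be the space of real symmetric $p\times p$ matrices, and write $\lambda_1(X)\ge\dots\ge\lambda_p(X)$ for the eigenvalues of $X\in\mathbb S^{p\times p}$. On the open set
$$\mathcal U_{p,r}:=\{X\in\mathbb S^{p\times p}:\lambda_r(X)>\lambda_{r+1}(X)\}$$
the orthogonal projection $P=P(X)$ onto the span of the first $r$ eigenvectors is analytic [11]. Fix $\bar X\in\mathcal U_{p,r}$, and let the columns of $E$ be an orthonormal basis of the range of $P(\bar X)$. For $X$ near $\bar X$ the columns of
$$\tilde E:=PE\,(E^\top PE)^{-1/2}\tag{1}$$
are an orthonormal basis of the range of $P$. Hence the $r\times r$ matrix $\Xi(X):=\tilde E^\top X\tilde E$ satisfies
$$\lambda_i(\Xi(X))=\lambda_i(X),\qquad i=1,\dots,r.\tag{2}$$

Mappings of this kind were constructed in Shapiro and Fan [16] and in Bonnans and Shapiro [3, Example 3.98]. Shapiro [15, Section 3] derives from them the directional differentiability and strong semismoothness of eigenvalues. In physics they are called effective Hamiltonians (see [14] for a geometric account).

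These constructions are local, although $P(X)$ is defined on all of $\mathcal U_{p,r}$. In this paper we ask how much of the reduction survives globally. By a *family* we mean a smooth ($C^\infty$) mapping $A:\Omega\to\mathbb S^{p\times p}$, where $\Omega$ is a manifold of dimension $n$, for instance an open subset of $\mathbb R^n$.

**Definition 1.1.** A *reduction of size $m$* of the family $A$ is a continuously differentiable mapping $\Xi:\Omega\to\mathbb S^{m\times m}$ such that
$$\lambda_1(\Xi(x))=\lambda_1(A(x))\quad\text{for all }x\in\Omega.\tag{3}$$
By $\operatorname{mult}(A)$ we denote the maximum, over $x\in\Omega$, of the multiplicity of $\lambda_1(A(x))$, and likewise for $\Xi$. □

In Section 2 we show that for $2\le r<p$ the local size $r$ can be kept on all of $\mathcal U_{p,r}$ only when $(p,r)$ is $(4,3)$ or $(8,7)$. The obstruction is the twisting of the bundle of eigenspaces. That such twisting prevents a continuous choice of eigenvectors is well known (see, e.g., [5], [8]). The standard remedy is to embed a bundle of rank $r$ over $\Omega$ in a trivial bundle of rank $n+r$ (cf. [10]). This gives a reduction of size $n+r$, provided the first $r$ eigenvalues stay separated from the others. We know of no earlier work on the least possible size.

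The main result is that one can do much better, and without separation. If $\operatorname{mult}(A)\le r$ and $2\le r\le n$, then there is a smooth reduction of size at most $3\sqrt{rn}$. For $n\ge30$ some such families on $\mathbb R^n$ need size greater than $\sqrt{rn}/12$ (Theorem 4.5). The gain comes from *raising* the multiplicity of the eigenvalue, and we show that this is unavoidable. Almost every affine family in $n$ variables has a smooth reduction of size at most $6n^{3/4}$. For $n\ge400$ and suitable $p$, an open set of affine families needs size greater than $n^{3/4}/8$ (Theorem 5.3). We have not tried to optimize the constants. The construction uses spectral projections of $A$, so it is a statement about representation and not a faster way to compute eigenvalues.

We use the following notation and facts. Manifolds are smooth, second countable and without boundary. For $f:\mathbb R\to\mathbb R$ we write $f(X)$ for the associated matrix function. It is smooth when $f$ is smooth, since locally one may assume that $f$ has compact support and apply Fourier inversion. If $\Xi$ is continuously differentiable and $\varphi=\lambda_1\circ\Xi$, then the directional derivative of $\varphi$ is
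$$\varphi'(x,h)=\max\{y^\top(D\Xi(x)h)y:\ y\in\mathcal E(x),\ \|y\|=1\},\tag{4}$$
where $\mathcal E(x)$ is the eigenspace of $\Xi(x)$ for its largest eigenvalue [15, Proposition 3.1]. For the standard facts on cohomology and vector bundles we refer to [9], [10], [13].

## 2. Reductions of the local size

All our negative results start from the following consequence of (4).

**Lemma 2.1.** *Let $\Xi$ be continuously differentiable and $\varphi=\lambda_1\circ\Xi$. Let $h_1,\dots,h_q$, $q\ge2$, be tangent vectors at $x$ such that*
$$\varphi'\Big(x,\sum_a c_ah_a\Big)=\max_a c_a\quad\text{for all }c\in\mathbb R^q.\tag{5}$$
*Then the sets*
$$\Phi_a:=\{y\in\mathcal E(x):y^\top(D\Xi(x)h_a)y=\|y\|^2\}$$
*are nonzero, mutually orthogonal linear subspaces. The compression $L_a$ of $D\Xi(x)h_a$ to $\mathcal E(x)$ is the identity on $\Phi_a$ and vanishes on $\Phi_b$ for $b\ne a$.*

**Proof.** By (4) we have $\lambda_1(\sum c_aL_a)=\max c_a$. Taking $c=\pm(1,\dots,1)$ gives $\sum L_a=I$. Taking for $c$ a coordinate vector and its negative gives $\lambda_1(L_a)=1$ and $L_a\succeq0$. Thus $\Phi_a=\ker(I-L_a)\ne\{0\}$. For $y\in\Phi_b$ we get $\sum_{a\ne b}y^\top L_ay=0$. Hence $L_ay=0$, and so $y\perp\Phi_a$, for every $a\ne b$. □

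**Proposition 2.2.** *Let $2\le r<p$. The family $A(X)=X$ on $\mathcal U_{p,r}$ has a reduction of size $r$ if and only if $(p,r)=(4,3)$ or $(p,r)=(8,7)$. In these two cases there is an analytic mapping satisfying (2) on all of $\mathcal U_{p,r}$.*

**Proof.** In the two cases identify $\mathbb R^p$ with the quaternions or the octonions, with imaginary units $\mathbf i_1,\dots,\mathbf i_r$. Let $v$ be a unit eigenvector of the simple eigenvalue $\lambda_p(X)$. The columns of $E:=[\mathbf i_1v,\dots,\mathbf i_rv]$ are an orthonormal basis of $v^\perp$. The matrix $E^\top XE$ does not depend on the sign of $v$, so it is analytic in $X$, and it satisfies (2).

Conversely, let $\Xi$ be a reduction of size $r$. Let $P$ be the orthogonal projection onto an $r$-dimensional subspace $V\subset\mathbb R^p$. For symmetric operators $Z$ on $V$, extended by zero on $V^\perp$, put $L(Z):=D\Xi(P)Z$. For any orthonormal basis $v_1,\dots,v_r$ of $V$, condition (5) holds at $P$ with $h_a=v_av_a^\top$. The $r$ subspaces of Lemma 2.1 must then be lines spanning $\mathbb R^r$. Hence $L(v_av_a^\top)=w_aw_a^\top$ for an orthonormal basis $w_1,\dots,w_r$. In particular, $L$ preserves spectra, and therefore the trace inner product.

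Fix such bases. For $v=\sum t_av_a$ the matrix of $L(vv^\top)$ has rank at most one and diagonal entries $t_a^2$. Its $(a,b)$ entry is a quadratic form in $t$ with square $t_a^2t_b^2$, so it equals $\epsilon_{ab}t_at_b$ for a fixed sign $\epsilon_{ab}$. The rank condition gives $\epsilon_{ab}=\epsilon_a\epsilon_b$ for some signs $\epsilon_a$. Thus $L(Z)=QZQ^\top$ for an isometry $Q:V\to\mathbb R^r$, which is unique up to sign. Since $L$ depends continuously on $V$, the lines $\mathbb RQ$ form a line bundle $\eta$ over the Grassmannian such that $\eta\otimes V$ is trivial. That is, the tautological bundle $V$ is a sum of $r$ copies of $\eta$.

Restrict this to the hyperplanes $V=\gamma^\perp$ of $\mathbb R^{r+1}\subset\mathbb R^p$, where $\gamma$ is the tautological line bundle of $\mathbb{RP}^r$. Since $\gamma^\perp$ is not orientable, $\eta\cong\gamma$. Hence the tangent bundle $\gamma\otimes\gamma^\perp$ of $\mathbb{RP}^r$ is trivial, and so is that of $S^r$. The only parallelizable spheres of positive dimension are $S^1,S^3,S^7$ ([4], [12]). Therefore $r\in\{3,7\}$.

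Suppose finally that $p\ge r+2$. Let $V$ be the orthogonal complement in $\mathbb R^{r+2}$ of an ordered pair of orthogonal lines. On the manifold of such pairs, denote by $a,b,c$ the first Stiefel–Whitney classes of the two lines and of $\eta$. Then $(1+a)(1+b)(1+c)^r=1$. Since $r$ and $\binom r2$ are odd, the terms of degrees one and two give $c=a+b$ and $ab=0$. But this manifold is the projective bundle of $\gamma^\perp$ over $\mathbb{RP}^{r+1}$, so $ab\ne0$ by the Leray–Hirsch theorem. Hence $p=r+1$. □

## 3. Construction of reductions

In this section we allow $m>r$. Every eigenvalue of $A\otimes I_j$ is repeated $j$ times, so one copy survives a perturbation of rank $j-1$. We therefore do not need to embed the eigenspaces of $A\otimes I_j$ in $\mathbb R^m$. It is enough to map them there with a kernel of dimension less than $j$, and this fails only in a codimension that can be made quadratic in $m$. Tensoring followed by a lossy compression was used, for a different purpose, by Forbes and Guruswami [7] in their construction of dimension expanders.

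**Theorem 3.1.** *Let $1\le k\le r<p$, and let $A:\Omega\to\mathbb S^{p\times p}$ be a family with $\lambda_k(A(x))>\lambda_{r+1}(A(x))$ for all $x\in\Omega$. Suppose that the positive integers $j,m$ satisfy*
$$j\big(m-(r-1)j\big)>\min\{n,\ r(p-r)\}.\tag{6}$$
*Then there is a smooth mapping $\Xi:\Omega\to\mathbb S^{m\times m}$ with $\operatorname{mult}(\Xi)\le rj$ and*
$$\lambda_{(i-1)j+1}(\Xi(x))=\lambda_i(A(x)),\qquad i=1,\dots,k,\quad x\in\Omega.\tag{7}$$

**Proof.** A partition of unity gives smooth functions $a,b$ with $\lambda_{r+1}(A)<a<b<\lambda_k(A)$. Replacing $A$ by $(A-aI)/(b-a)$, and undoing this change in $\Xi$ at the end, we may assume that $\lambda_{r+1}(A)<0$ and $\lambda_k(A)>1$. Take a smooth nondecreasing function $f$ with $f(t)=0$ for $t\le0$ and $f(t)=t$ for $t\ge1$, and put
$$Y(x):=f(A(x))\otimes I_j.$$
This matrix is smooth in $x$, positive semidefinite and of rank at most $rj$.

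For $s=k,\dots,r$ consider the open set
$$\Omega_s:=\{x:\ \lambda_s(A(x))>\lambda_{s+1}(A(x)),\ \ \lambda_{s+1}(A(x))<0\}.$$
These sets cover $\Omega$, as one sees by taking for $s$ the number of nonnegative eigenvalues. On $\Omega_s$ let $P_s(x)$ be the projection onto the span of the first $s$ eigenvectors. Put $Q_s:=P_s\otimes I_j$, and let $V_s(x)$ be the range of $Q_s(x)$. At each point the spaces $V_s(x)$ that are defined increase with $s$, and they all contain the range of $Y(x)$. Choose smooth functions $\theta_s:\Omega\to[0,1]$ with $\operatorname{supp}\theta_s\subset\Omega_s$ and $\max_s\theta_s\equiv1$.

We claim that there is a constant $m\times pj$ matrix $K$ such that
$$\dim\big(\ker K\cap V_s(x)\big)\le j-1\qquad\text{for all }s\text{ and all }x\in\Omega_s.\tag{8}$$
The pairs $(x,K)$ for which this dimension has a given value $t\ge j$ form, if there are any, a submanifold of codimension
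$$t(m-sj+t)\ge j\big(m-(r-1)j\big).$$
If the right hand side exceeds $n$, the projections of these submanifolds to the space of matrices $K$ have measure zero, and almost every $K$ will do. If it exceeds $r(p-r)$, apply the same argument to all spaces $V\otimes\mathbb R^j$, with $V$ in the Grassmannian of $r$-dimensional subspaces of $\mathbb R^p$. Every $V_s(x)$ lies in one of them. This proves (8).

Say that a matrix $T$ is *large* on a subspace $V$ if $\|Tv\|\ge\|v\|$ on a subspace of $V$ of codimension at most $j-1$. Equivalently, at most $j-1$ eigenvalues of the quadratic form $\|Tv\|^2$ on $V$ are less than one. Say that $T$ is *contractive* on $V$ if $\|Tv\|\le\|v\|$ on $V$. Both properties pass to subspaces of $V$. By (8), the $j$-th smallest eigenvalue of the form $\|Kv\|^2$ on $V_s(x)$ is a positive continuous function on $\Omega_s$. Hence a partition of unity gives a smooth function $\rho>0$ on $\Omega$ such that $\rho(x)K$ is large on $V_s(x)$ whenever $x\in\operatorname{supp}\theta_s$.

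We now make this matrix contractive while keeping it large. Take a smooth positive function $g$ on $\mathbb R$ with $g(t)=t^{-1/2}$ for $t\ge1$ and $g(t)\le t^{-1/2}$ for $0<t<1$. Put $T_{r+1}:=\rho K$, and define successively, for $s=r,r-1,\dots,k$,
$$T_s:=T_{s+1}\Big[(1-\theta_s)I+\theta_s\,g\big(Q_sT_{s+1}^\top T_{s+1}Q_s\big)\Big],\tag{9}$$
with $T_s:=T_{s+1}$ outside $\operatorname{supp}\theta_s$. These matrices are smooth on $\Omega$. Step (9) replaces each eigenvalue $\sigma^2$, $\sigma\ge0$, of the form $\|T_{s+1}v\|^2$ on $V_s$ by the square of
$$(1-\theta_s)\sigma+\theta_s\,\sigma g(\sigma^2).$$
This number is at least one if $\sigma\ge1$. It is at most one if $\sigma\le1$ or $\theta_s=1$. So the step preserves both properties on $V_s$, and its result is contractive on $V_s$ wherever $\theta_s=1$.

Fix $x$. Only the steps with $\theta_s(x)>0$ have any effect. Their spaces $V_s(x)$ decrease from one step to the next, and at least one of them has $\theta_s(x)=1$. Consequently $T:=T_k(x)$ is both large and contractive on the last of these spaces. If $Q$ is the projection onto that space, then $\Delta:=Q-QT^\top TQ$ is positive semidefinite of rank at most $j-1$.

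Define $\Xi:=T_kYT_k^\top$. Since $QY^{1/2}=Y^{1/2}$, the nonzero eigenvalues of $\Xi(x)$ are those of
$$Y^{1/2}T^\top TY^{1/2}=Y-Y^{1/2}\Delta Y^{1/2}.$$
By Weyl's inequalities [2, Section III.2],
$$\lambda_{ij}(Y)\le\lambda_{(i-1)j+1}\big(Y-Y^{1/2}\Delta Y^{1/2}\big)\le\lambda_{(i-1)j+1}(Y).$$
For $i\le k$ both bounds equal the positive number $\lambda_i(A(x))$, which proves (7). Finally, $\Xi(x)$ has rank at most $rj$ and a positive largest eigenvalue, so $\operatorname{mult}(\Xi)\le rj$. □

For $k=r$ the theorem recovers a whole separated group of eigenvalues, and (7) is the global counterpart of (2). For $k=1$ its hypothesis says only that $\operatorname{mult}(A)\le r$.

**Corollary 3.2.** *Let $r\ge2$. Every family with $\operatorname{mult}(A)\le r$ has a smooth reduction of size at most*
$$2\sqrt{(r-1)(n+1)}+r.\tag{10}$$
*If $r<p$, the number $n$ in (10) may be replaced by $r(p-r)$.*

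**Proof.** If $p\le r$, take $\Xi=A$. Otherwise apply Theorem 3.1 with $k=1$, $j=\lceil\sqrt{(n+1)/(r-1)}\,\rceil$ and $m=(r-1)j+\lceil(n+1)/j\rceil$. The same choice works with $r(p-r)$ in place of $n$. □

**Remark 3.3.** No bound independent of $p$ holds for analytic reductions. The diagonal family on $\mathbb R$ with entries $2it-i^2$, $i=1,\dots,p$, has $\operatorname{mult}(A)\le2$, and each entry is the largest one on some interval. By analytic continuation each entry is an eigenvalue of an analytic reduction $\Xi(t)$ for all $t$. Hence $m\ge p$. □

## 4. Lower bounds

Since a reduction may have a largest eigenvalue of varying multiplicity, its eigenspaces need not form a bundle. We therefore need a theorem of Borsuk–Ulam type for subspaces of varying dimension. The covering argument below is the usual one of cohomological index theory [6]. For orthogonal decompositions into subspaces of equal dimension, the index was computed by Basu and Kundu [1]. Chern classes were applied to matrices of constant rank by Sylvester [17] and Westwick [18].

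In the remainder of the paper $q$ is a prime, $\omega$ is a primitive $q$-th root of unity, and $\Sigma$ is the unit sphere of $\mathbb C^{d+1}$, $d\ge1$. By $B$ we denote the lens space obtained from $\Sigma$ by identifying $z$ with $\omega z$. It is a compact manifold of dimension $2d+1$.

**Lemma 4.1.** *Let $\Phi$ be a multifunction with closed graph which assigns to every $z\in\Sigma$ a nonzero linear subspace of $\mathbb R^m$. Suppose that for every $z$ the spaces $\Phi(\omega^az)$, $a=0,\dots,q-1$, are mutually orthogonal, and that the sum $N(z)$ of their dimensions is at most $J$. Then $qd<3mJ$.*

**Proof.** Let $\mathcal L$ be the complex line bundle over $B$ with fiber $\mathbb Cz$ over the class of $z$, and let $u\in H^2(B;\mathbb Z)$ be its first Chern class. The Gysin sequence of the circle bundle $B\to\mathbb{CP}^d$ shows that $u^d$ generates $H^{2d}(B;\mathbb Z)\cong\mathbb Z/q$. In particular $u^d\ne0$.

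Since the graph of $\Phi$ is closed, $N$ is upper semicontinuous. Thus $\Sigma_l:=\{N=l\}$ is closed in the open set $\{N\le l\}$, and both sets are invariant under $\omega$. Let $\Pi(z)$ be the orthogonal projection onto $\Phi(z)$. It is continuous on $\Sigma_l$. Indeed, let $z_\nu\to z$ in $\Sigma_l$, and pass to a subsequence along which all $\Pi(\omega^az_\nu)$ converge. The limits are projections onto subspaces of the spaces $\Phi(\omega^az)$. Their ranks add up to $l$, so they equal $\Pi(\omega^az)$.

On $\Sigma_l$ define the complex $m\times m$ matrix
$$F(z):=\sum_{a=0}^{q-1}\omega^{-a}\,\Pi(\omega^az).$$
It has rank $l$ and satisfies
$$F(\omega z)=\omega F(z).\tag{11}$$
Extend $F$ continuously to $\{N\le l\}$ by Tietze's theorem. Replacing the extension by $q^{-1}\sum_a\omega^{-a}F(\omega^az)$, we keep (11). We now find an open set $B_l\subset B$, containing the image of $\Sigma_l$, on which a low power of $u$ vanishes.

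Suppose first that $q$ does not divide $l$. Since $q$ is prime, a combination $\sum_an_a\omega^{-a}$ with integer coefficients vanishes only if all $n_a$ are equal. Hence $\operatorname{tr}F\ne0$ on $\Sigma_l$. Let $B_l$ be the image of the open set where $\operatorname{tr}F\ne0$. By (11), $z/\operatorname{tr}F(z)$ is a nowhere vanishing section of $\mathcal L$ over $B_l$. So $u=0$ on $B_l$.

Suppose next that $q$ divides $l$. Let $B_l$ be the image of the open set where the $l$-th singular value of $F$ exceeds the next one (taken to be zero if $l=m$). On this set replace $F$ by its best approximation of rank $l$, which is continuous and satisfies (11). Let $\pi:\mathbb P\to B_l$ be the projective bundle whose fiber consists of the complex lines $S\subset(\ker F(z))^\perp$. The lines $S$ and $F(z)S$ form two line bundles over $\mathbb P$, and both are pulled back from $\mathbb{CP}^{m-1}$. By (11), the rule $z\otimes y\mapsto F(z)y$ identifies the second one with $\pi^*\mathcal L\otimes S$. With $t:=c_1(S)$ we obtain
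$$t^m=0,\qquad(t+\pi^*u)^m=0.$$
Expanding $\big((t+\pi^*u)-t\big)^{2m-1}$ gives $\pi^*u^{2m-1}=0$. Since $\pi^*$ is injective by the Leray–Hirsch theorem, $u^{2m-1}=0$ on $B_l$.

The sets $B_1,\dots,B_J$ cover $B$. A product of cohomology classes is zero if the factors vanish on the respective members of an open cover. At most $J/q$ of the indices $l$ are divisible by $q$, and $q\le m$ by orthogonality. Hence $u^e=0$ for some
$$e\le(2m-1)J/q+J\le3mJ/q.$$
Since $u^d\ne0$, we have $d<e$. □

**Definition 4.2.** Let $\varphi=\lambda_1\circ A$ for a family $A$ on $\Omega$. We say that $\varphi$ has *type $(q,d)$* if there are points $x(z)\in\Omega$ and tangent vectors $h(z)$ at $x(z)$, depending continuously on $z\in\Sigma$, such that $x(\omega z)=x(z)$ and
$$\varphi'\Big(x(z),\sum_{a=0}^{q-1}c_a\,h(\omega^az)\Big)=\max_ac_a\qquad\text{for all }z\in\Sigma,\ c\in\mathbb R^q.\qquad\square\tag{12}$$

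**Proposition 4.3.** *If $\lambda_1\circ A$ has type $(q,d)$, then every reduction $\Xi$ of $A$ of size $m$ satisfies*
$$m^2\ge m\cdot\operatorname{mult}(\Xi)>qd/3.$$

**Proof.** Put
$$\Phi(z):=\big\{y\in\mathbb R^m:\ \Xi(x(z))y=\varphi(x(z))y,\ \ y^\top\big(D\Xi(x(z))h(z)\big)y=\|y\|^2\big\}.$$
The graph of $\Phi$ is closed because $D\Xi$ is continuous. By Lemma 2.1 the other hypotheses of Lemma 4.1 hold with $J=\operatorname{mult}(\Xi)$. □

It remains to construct families of a given type. For $z\in\Sigma$ put
$$e(z):=q^{-1/2}\big(1,z,z^{\otimes2},\dots,z^{\otimes(q-1)}\big).\tag{13}$$
We regard this as a vector of a real Euclidean space $\mathbb R^{p_0}$, the first component being real. The columns of
$$E(z):=[e(z),e(\omega z),\dots,e(\omega^{q-1}z)]$$
are orthonormal, and their sum is a nonzero multiple of $e_0:=(1,0,\dots,0)$. Replacing $z$ by $\omega z$ permutes them cyclically. So the projection $P_\beta:=E(z)E(z)^\top$ depends only on the class $\beta\in B$ of $z$, and its range contains $e_0$.

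Let $\mathcal W$ be either the space of diagonal $q\times q$ matrices or the whole of $\mathbb S^{q\times q}$. The spaces $\mathcal W_\beta:=E(z)\mathcal WE(z)^\top$ form a vector bundle over $B$.

**Lemma 4.4.** *Let $n\ge4d+2+\dim\mathcal W$. There exist an embedding $B\subset\mathbb R^n$, injective linear mappings $\iota_\beta:\mathcal W_\beta\to\mathbb R^n$ depending smoothly on $\beta$, and a family $M:\mathbb R^n\to\mathbb S^{p_0\times p_0}$ such that*
$$M(\beta+\iota_\beta Z)=P_\beta+Z\quad\text{for all }\beta\in B\text{ and all }Z\in\mathcal W_\beta\text{ of sufficiently small norm}.\tag{14}$$
*Moreover, $M$ is constant outside a compact set, $\operatorname{mult}(M)\le q$, and $\lambda_1\circ M$ has type $(q,d)$.*

**Proof.** Since $n>2\dim B$, Whitney's theorem gives an embedding. Its normal spaces have dimension at least $\dim B+\dim\mathcal W$. Hence the noninjective linear mappings from $\mathcal W_\beta$ to the normal space at $\beta$ have codimension greater than $\dim B$, and a generic smooth bundle mapping $\iota$ is injective on every fiber. Let $\kappa$ be a smooth left inverse of $\iota$. On a tubular neighborhood of $B$ define
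$$M_0(\beta+\nu):=P_\beta+\kappa_\beta\nu,\qquad\nu\text{ normal to }B\text{ at }\beta.$$
If the tube is thin, this matrix is positive semidefinite and has the same range as $P_\beta$.

Take a smooth function $\psi:\mathbb R^n\to[0,1]$ with compact support in the tube and equal to one near $B$. Put $M:=\psi M_0+(1-\psi)e_0e_0^\top$. Then (14) holds. Every value of $M$ is nonzero, positive semidefinite and of rank at most $q$, so $\operatorname{mult}(M)\le q$. Finally, (14) gives (12) with $x(z)=\beta$ and $h(z)=\iota_\beta\big(e(z)e(z)^\top\big)$. □

Denote by $m(n,r)$ the least $m$ such that every family on $\mathbb R^n$ with $\operatorname{mult}(A)\le r$, whatever its size $p$, has a reduction of size at most $m$.

**Theorem 4.5.** *Let $n\ge30$ and $2\le r\le n$. Then*
$$\tfrac1{12}\sqrt{rn}<m(n,r)\le3\sqrt{rn},\tag{15}$$
*and the upper bound holds with smooth reductions. More precisely, there is a family on $\mathbb R^n$ with $\operatorname{mult}(A)\le r$ such that every reduction $\Xi$ of size $m$ satisfies*
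$$m\cdot\operatorname{mult}(\Xi)>rn/144.\tag{16}$$

**Proof.** The upper bound follows from (10), because $(r-1)(n+1)\le rn$ and $r\le\sqrt{rn}$. Put $y:=\min\{r,n/2\}$. By Bertrand's postulate there is a prime $q\in(y/2,y]$, and then $q>r/4$. Put $d:=\lfloor(n-2-q)/4\rfloor$, so that $d\ge(n/2-5)/4\ge n/12$. Apply Lemma 4.4 with the space of diagonal matrices, which has dimension $q$. Proposition 4.3 gives (16), and hence the lower bound in (15). □

**Remark 4.6.** Under the assumptions of the theorem, (16) gives the exchange between size and multiplicity up to a constant factor. For an integer $1\le j\le\sqrt{n/r}$, Theorem 3.1 gives a reduction with $\operatorname{mult}(\Xi)\le rj$ and size at most $rj+n/j\le2n/j$. By (16), this bound on the multiplicity forces size greater than $n/(144j)$ in the worst case. In particular, reductions that do not raise the multiplicity need size of order $n$, already for $r=2$. □

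## 5. Affine families

In this section we consider the families of eigenvalue optimization,
$$A(x)=A_0+x_1A_1+\dots+x_nA_n,\qquad x\in\mathbb R^n.$$
The words "open" and "almost every" refer to the coefficients $A_0,\dots,A_n\in\mathbb S^{p\times p}$. We first show that the obstruction of Section 4 can be made stable, and then that it occurs in affine families.

**Lemma 5.1.** *Let $n-1\ge4d+2+q(q+1)/2$. There is a family $M$ on the sphere $S^{n-1}$ such that $\lambda_1\circ\tilde M$ has type $(q,d)$ for every family $\tilde M$ sufficiently close to $M$ in the $C^1$ norm.*

**Proof.** Apply Lemma 4.4 in $\mathbb R^{n-1}$ with $\mathcal W=\mathbb S^{q\times q}$. Being constant outside a compact set, $M$ extends smoothly to $S^{n-1}=\mathbb R^{n-1}\cup\{\infty\}$. For $z\in\Sigma$, and for $Z$ in a small closed Frobenius ball about $0\in\mathbb S^{q\times q}$, put
$$y(z,Z):=\beta+\iota_\beta\big(E(z)ZE(z)^\top\big).$$
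By (14), $M(y(z,Z))=E(z)(I+Z)E(z)^\top$. If $\tilde M$ is close to $M$, the first $q$ eigenvalues of $\tilde M(y(z,Z))$ are therefore separated from the others. Define $\tilde E$ by (1), using their spectral projection and $E=E(z)$, and put
$$R_z(Z):=\tilde E^\top\tilde M(y(z,Z))\tilde E-I.$$
Then
$$\lambda_1\big(\tilde M(y(z,Z))\big)=1+\lambda_1(R_z(Z)).\tag{17}$$

For $\tilde M=M$ we have $R_z(Z)=Z$. By compactness, for $\tilde M$ close to $M$ the mappings $Z\mapsto Z-R_z(Z)$ are contractions of the ball into its interior, uniformly in $z$. So $R_z$ has a unique zero $Z(z)$, this zero is continuous in $z$, and $DR_z(Z(z))$ is invertible.

For $a=0,\dots,q-1$ let $H_a(z)$ be the preimage under $DR_z(Z(z))$ of the diagonal matrix whose only nonzero entry is a one in position $a$. Put
$$x(z):=y(z,Z(z)),\qquad h_a(z):=\iota_\beta\big(E(z)H_a(z)E(z)^\top\big).$$
By (17), the derivative of $\lambda_1\circ\tilde M$ at $x(z)$ in the direction $\sum c_ah_a(z)$ is $\max c_a$.

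We have $E(\omega z)=E(z)C$, where $C$ is the permutation matrix of the shift $a\mapsto a+1$ modulo $q$. Hence
$$y(\omega z,Z)=y(z,CZC^\top),\qquad R_{\omega z}(Z)=C^\top R_z(CZC^\top)C.$$
Uniqueness of the zero gives $x(\omega z)=x(z)$, and differentiation gives $h_a(\omega z)=h_{a+1}(z)$. Thus (12) holds with $h=h_0$. □

The next proof represents polynomials by their values on tensor powers of a vector, a device familiar from the theory of coherent states.

**Lemma 5.2.** *Let $M:S^{n-1}\to\mathbb S^{p_0\times p_0}$ be a family, and let $\mathcal N$ be an open $C^1$ neighborhood of $M$. There exist integers $p,\ell$, a number $\varepsilon>0$ and a nonempty open set of affine families $A:\mathbb R^n\to\mathbb S^{p\times p}$, each of which satisfies*
$$\lambda_1(A(x))=\ell+\varepsilon\lambda_1(\tilde M(x)),\qquad\|x\|=1,\tag{18}$$
*for some family $\tilde M\in\mathcal N$.*

**Proof.** Polynomials are dense in $C^1(S^{n-1})$, so we may assume that $M$ is a polynomial of degree at most $\ell$, where $\ell\ge1$. Consider the linear families
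$$\Gamma_0(x):=\begin{bmatrix}0&x^\top\\x&0\end{bmatrix},\qquad\Gamma(x):=\sum_{i=1}^{\ell}I_{n+1}^{\otimes(i-1)}\otimes\Gamma_0(x)\otimes I_{n+1}^{\otimes(\ell-i)}.$$
For $\|x\|=1$ the matrix $\Gamma(x)$ has the simple eigenvalue $\ell$, with unit eigenvector $\xi(x):=2^{-\ell/2}(1,x)^{\otimes\ell}$. Its other eigenvalues are at most $\ell-1$. Up to the factor $2^{-\ell/2}$, the entries of $\xi(x)$ include the constant one and all monomials of degree at most $\ell$. Hence each such monomial is a quadratic form in $\xi(x)$. With $G(x):=\xi(x)\otimes I_{p_0}$, it follows that $M(x)=G(x)^\top N_0G(x)$ for a constant symmetric matrix $N_0$.

Let $N$ be an affine family near the constant family $N_0$, and put
$$A(x):=\Gamma(x)\otimes I_{p_0}+\varepsilon N(x).$$
For $\|x\|=1$ and small $|\varepsilon|$, the first $p_0$ eigenvalues of $A(x)$ are separated from the others. Define $\tilde G$ by (1), using their spectral projection and $E=G(x)$. The matrix $\Lambda:=\tilde G^\top A\tilde G$ is smooth in $(x,\varepsilon,N)$ and equals $\ell I$ at $\varepsilon=0$. Its derivative in $\varepsilon$ at $\varepsilon=0$ is $G^\top NG$, because $\tilde G^\top\tilde G=I$ and $(\Gamma\otimes I)G=\ell G$.

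Therefore $\tilde M:=(\Lambda-\ell I)/\varepsilon$ extends smoothly to $\varepsilon=0$, and it equals $M$ at $(\varepsilon,N)=(0,N_0)$. Fix a small $\varepsilon>0$. For all $N$ near $N_0$ we then have $\tilde M\in\mathcal N$, and (18) holds. The corresponding families $A$ form an open set. □

**Theorem 5.3.** (i) *For all $n$ and $p$, almost every affine family $A:\mathbb R^n\to\mathbb S^{p\times p}$ has a smooth reduction of size at most $6n^{3/4}$.*

(ii) *For every $n\ge400$ there exist $p$ and a nonempty open set of affine families $A:\mathbb R^n\to\mathbb S^{p\times p}$ all of whose reductions have size greater than $n^{3/4}/8$.*

**Proof.** The matrices whose largest eigenvalue has multiplicity $s$ form a manifold of codimension $s(s+1)/2-1$ (see [16]). If this number exceeds $n$, then for fixed $A_1,\dots,A_n$ the family misses the manifold for almost every $A_0$. Thus $\operatorname{mult}(A)\le r:=\lfloor\sqrt{2n}\rfloor+1$ for almost every family. The bound (10) is then at most
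$$2(2n)^{3/4}+\sqrt{2n}+1\le6n^{3/4},$$
which proves (i).

For (ii), choose a prime $q\in(\sqrt n/2,\sqrt n]$, and put
$$d:=\Big\lfloor\tfrac14\big(n-3-\tfrac12q(q+1)\big)\Big\rfloor.$$
Since $n\ge400$, we have $q(q+1)/2\le0.525\,n$, and so $d\ge n/9$. Apply Lemma 5.2 to the family and the neighborhood given by Lemma 5.1. For every $A$ in the resulting open set, (18) shows that $\lambda_1\circ A$ has type $(q,d)$: use the points $x(z)$ of the unit sphere supplied by $\tilde M$, and divide the tangent vectors $h(z)$ by $\varepsilon$. Proposition 4.3 gives $m^2>qd/3>n^{3/2}/54$. □

Thus generic affine families have local reductions of size $O(n^{1/2})$, while the worst case global size is of order $n^{3/4}$.

**Example 5.4.** Let us return to the family $A(X)=X$, with $r\ge2$ and $p\ge r+3$. By Corollary 3.2 it has a smooth reduction of size at most $2r\sqrt p+r$ on $\mathcal U_{p,r}$, and even on the larger set where $\lambda_1(X)>\lambda_{r+1}(X)$.

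For a lower bound take $q=2$ and $d=\lfloor(p-r-1)/2\rfloor$, so that the vectors (13) lie in $\mathbb R^{2d+3}$. The $p\times p$ matrices
$$x(z):=P_\beta\oplus\tfrac12I_{r-2}\oplus0\in\mathcal U_{p,r},\qquad h(z):=e(z)e(z)^\top\oplus0$$
satisfy (12). By Proposition 4.3, on either set the least size $m$ of a reduction satisfies
$$\sqrt{(p-r-2)/3}<m\le2r\sqrt p+r.$$
For fixed $r$ it therefore has the order $\sqrt p$. These bounds do not determine its dependence on $r$.

For instance, let $p=1000$ and $r=2$. Condition (6) holds with $j=45$ and $m=90$. Hence, on the whole set of symmetric $1000\times1000$ matrices whose largest eigenvalue is at most double, that eigenvalue is the largest eigenvalue of a single smooth $90\times90$ matrix valued mapping. □
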